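\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\ck}{\mathfrak{K}}
\newcommand{\cd}{\mathfrak{d}}
\newcommand{\bL}{\mathfrak{L}}
\newcommand{\n}[1]{\|#1\|}

\title{Exact Limits of Kernel Embedding Orbit Determination\\ under Imperfect Spacecraft Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
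\maketitle

\begin{abstract}
The orbits of a spacecraft cluster can be learned by a cascade: a classifier assigns observations to spacecraft, and each orbit is regressed on the kernel embedding of the observations assigned to it. Sharma and Cutler proved a consistency theorem for this cascade when the Bayes classifier has no ties and the excess classification error vanishes. We remove both hypotheses. For every law of deployments and every excess error $\Delta$, we determine exactly the worst limiting error $\sV(\Delta)$ of the cascade. This value does not depend on the kernels, and no other second stage improves on it. The case $\Delta=0$ gives a necessary and sufficient condition for consistency. The condition holds in a Doppler model in which almost all observations may be ties. Under margin and approximation conditions we also find the sharp order of $\sV(\Delta)$ and, in the well-specified case, the finite-sample minimax rate.
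\end{abstract}

\section{Introduction}

Small satellites are often released in groups, and a ground station that listens to a new cluster receives an unlabeled mixture of signals. It must decide which spacecraft produced each observation and then estimate each orbit. Sequential filters need a good initial estimate, which may not exist at this stage. This has motivated estimators trained on simulated deployments; see the survey \cite{caldas}.

Sharma and Cutler \cite{sc} combine marginal transfer learning \cite{bls} for identification with distribution regression \cite{szabo} for estimation. Their main result, the last theorem in Section~5 of \cite{sc}, concerns two spacecraft. It assumes that the posterior probability of a label equals $1/2$ with probability zero and that the classifier's risk tends to its infimum. It concludes that the error of the cascade tends to the best error attainable behind the Bayes classifier. The proof also uses H\"older feature maps, an optimal regressor in the kernel space, and a ridge parameter that decreases slowly relative to the first-stage error.

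Both components have since been studied further. There are sharper analyses of two-stage sampled regression \cite{fang,bachoc}, oracle inequalities for classifying distributions \cite{fiedler}, and a fuller theory of marginal transfer learning \cite{bddls,deshmukh}. These works treat a single stage. The closest result on a composition is that of Bing, He and Wang \cite{bhw} on kernel ridge regression with predicted inputs; see also \cite{kim}. Their bound contains, up to a constant factor, the mean squared kernel distance between the predicted input and a latent true input.

Both \cite{sc} and \cite{bhw} treat the regressor's input as a perturbation of one ideal input. When there are ties, optimal classifiers can produce inputs that are far apart, so the perturbation need not vanish. This happens in simple models. Under the uniform noise used for Doppler data in \cite{sc}, every observation in the overlap of two equally active tracks is a tie.

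We instead study the set of all inputs that a classifier can produce, each priced by the classification error it requires. This leads to the following results, for any number of spacecraft.
\begin{enumerate}
\item We find the exact worst-case limit $\sV(\Delta)$ of the cascade over classifiers with excess error $\Delta$ (Theorem~\ref{th:main}). There is no tie, smoothness or well-specification hypothesis, and the ridge parameter need not be matched to the classifier or the bag size.
\item We give an explicit condition that is necessary and sufficient for all consistent classifiers to lead to Bayes-optimal orbit estimates (Theorem~\ref{th:pair} and Corollary~\ref{cor}).
\item We obtain rates with matching lower bounds under a margin condition that permits ties (Theorem~\ref{th:rates}).
\item We prove $\sV(\Delta)=O(\Delta)$ for overlapping Doppler tracks.
\end{enumerate}

Sections~\ref{sec:back} and~\ref{sec:setup} fix the tools and the model. Section~\ref{sec:frame} defines and analyzes $\sV$, and Section~\ref{sec:learn} relates it to the trained cascade. The Doppler model is in Section~\ref{sec:res}, and Section~\ref{sec:conc} concludes.

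\section{Background}\label{sec:back}

\paragraph{Notation}
Let $\sX$ be a compact metric space. The probability measures and the sub-probability measures on $\sX$ form compact metrizable spaces under weak convergence. We write $\nu\le P$ for setwise domination, $P\wedge P'$ for the largest measure below both $P$ and $P'$, and $a_+=\max\{a,0\}$. Radon--Nikodym derivatives are chosen jointly Borel in the point and the measures.

\paragraph{Embeddings}
For a continuous kernel $\bar k$ on $\sX$, put $\phi(x)=\bar k(\cdot,x)$ and $\Phi\nu=\int\phi\,d\nu$. The embeddings of all sub-probability measures form a compact set $\sZ$. If $\bar k$ is universal, then $\Phi$ is injective and hence a homeomorphism onto $\sZ$. Let $\ck$ be an operator-valued kernel on $\sZ$ whose reproducing kernel Hilbert space $\sH$ consists of functions into a separable Hilbert space $\sJ$. We write $r(z)=\ck_z^*r$, where $\ck_z:\sJ\to\sH$.

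\subsection{Techniques from Machine Learning and Optimization}

\paragraph{Minimax and selection}
We use two published results in the following forms.
\begin{itemize}
\item (Sion \cite{sion}.) Let $\Pi$ and $\Theta$ be convex subsets of topological vector spaces, with $\Pi$ compact. If $F$ is concave and continuous in $\pi\in\Pi$, and convex and continuous in $\vartheta\in\Theta$, then $\max_\pi\inf_\vartheta F=\inf_\vartheta\max_\pi F$.
\item (Brown and Purves \cite{bp}.) Let $\sD$ be a closed subset of a product of two compact metric spaces, with nonempty sections. If $f$ is bounded and Borel on $\sD$ and continuous on each section, then a maximizer in each section can be chosen by a Borel map.
\end{itemize}
We also use the symmetrization, contraction and Efron--Stein inequalities \cite{blm}.

\paragraph{Sources of the arguments}
The duality in Theorem~\ref{th:dual} follows a pattern from distributionally robust optimization \cite{bm,nguyen} and adversarial classification \cite{pj}. Coupling inputs that can be confused, as in Theorem~\ref{th:pair}, is an idea of \cite{bcm}. Lemma~\ref{lem:zon} is a quantitative one-sided law of large numbers for random sets \cite{av}. Lemma~\ref{lem:loo} is a variant of Zhang's leave-one-out bound \cite{zhang}. The lower bound in Theorem~\ref{th:main} uses Doob's martingale argument and the fact that a posterior draw is exchangeable with the truth, known as the Nishimori identity.

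\section{Problem Setup}\label{sec:setup}

Let $\sY=\{1,\dots,n_S\}$ with $n_S\ge2$, and fix a spacecraft $y\in\sY$. A \emph{deployment} is a random pair $(P_{XY},\Gamma)$. Here $P_{XY}$ is a law on $\sX\times\sY$, and $\Gamma\in\sJ$ is the orbit of spacecraft $y$. Given the deployment, $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d.\ with law $P_{XY}$. The stations see the \emph{bag} $X_1,\dots,X_n$. Let $P$ be the $\sX$-marginal of $P_{XY}$ and $\rho$ the law of $P$. Fix Borel versions of
\[
\eta_i(P,x)=\Pr(Y=i\mid P,X=x),\qquad m(P)=\E[\Gamma\mid P],
\]
and put $\sE_0=\E\n{\Gamma-m(P)}^2$. No estimator has error below $\sE_0$, and $\sE_0=0$ when the orbit is observable from $P$.

A \emph{rule} $L$ computes labels $\hat Y_1,\dots,\hat Y_n$ measurably from $P$, the bag, and an independent seed drawn afresh for each bag. It is \emph{implementable} if it does not use $P$. Rules include the idealized marginal predictors $\hat Y_j=g(P,X_j)$ and the implemented ones $\hat Y_j=g(\hat P,X_j)$, where $\hat P$ is the empirical measure. The misclassification rate of $L$ exceeds that of the Bayes classifier by
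\begin{equation}\label{eq:Delta}
\Delta(L)=\E\,\frac1n\sum_{j=1}^n\Big[\max_i\eta_i(P,X_j)-\eta_{\hat Y_j}(P,X_j)\Big].
\end{equation}
As in \cite{sc}, the regressor receives the embedding
\[
\hat h_L=\frac1n\sum_{j=1}^n\tau_j\phi(X_j),\qquad \tau_j=\one\{\hat Y_j=y\}.
\]
We allow $n=\infty$. A rule is then a Borel classifier $g(P,x)$, and averages over the bag become integrals against $P$.

Since $\Gamma$ and $\hat h_L$ are independent given $P$, the error of a Borel map $r:\sZ\to\sJ$ is
\begin{equation}\label{eq:orth}
\sE(r\circ\hat h_L):=\E\n{r(\hat h_L)-\Gamma}^2=\sE_0+\E\n{r(\hat h_L)-m(P)}^2 .
\end{equation}
The rule is applied to $N$ independent deployments, giving pairs $(z_i,\Gamma_i)$ distributed as $(\hat h_L,\Gamma)$. The second stage is
\[
\hat r=\operatorname*{arg\,min}_{r\in\sH}\ \frac1N\sum_{i=1}^N\n{r(z_i)-\Gamma_i}^2+\xi\n r_\sH^2 .
\]
Its error $\sE(\hat r\circ\hat h_L)$ is a random variable depending on these pairs. A classifier trained on separate deployments, as in the architecture of \cite{sc}, becomes a fixed rule after conditioning on its training data.

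The following assumptions hold throughout. The unit bounds are normalizations.
\begin{enumerate}[label=\textbf{A \Roman*},leftmargin=*]
\item $\n\Gamma\le1$, and $\bar k$ is continuous and universal with $\n{\phi(x)}\le1$.
\item $\n{\ck_z}\le1$ for all $z$, and $\sH$ is a dense subspace of $C(\sZ,\sJ)$.
\end{enumerate}
The Gaussian kernel on $\sZ$, times the identity, satisfies A~II \cite{cs}.

\section{Non-Parametric Orbit Estimation under Misclassification}\label{sec:frame}

\subsection{Framework}

Define the score of spacecraft $y$ by
\[
s(P,x)=\eta_y(P,x)-\max_{i\ne y}\eta_i(P,x).
\]
A \emph{tie} is a point with $s=0$. The bracket in \eqref{eq:Delta} satisfies
\begin{equation}\label{eq:regret}
\max_i\eta_i-\eta_{\hat Y_j}\ \ge\ s_+-\tau_js\ \ge\ 0 .
\end{equation}
The first inequality is an equality if $\hat Y_j$ is $y$ or is a most probable label among the others. We therefore define the cost of assigning the part $\nu\le P$ of the observations to $y$ as
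\[
C(P,\nu)=\int s(P,x)_+\,P(dx)-\int s(P,x)\,\nu(dx)\ \ge0 .
\]
The embeddings available at no cost form the set $Z(P)=\{\Phi\nu:\nu\le P,\ C(P,\nu)=0\}$. Without ties, $Z(P)$ consists of the single point $h^*(P)=\int\phi\,\one\{s>0\}\,dP$ used in \cite{sc}.

Let $\sD=\{(P,\nu):\nu\le P\}$, which is compact, and let $\Pi$ be the set of laws on $\sD$ with first marginal $\rho$. Our central quantity is
\begin{equation}\label{eq:V}
\sV(\Delta)=\sE_0+\sup\Big\{\E_\pi\big\|m(P)-\E_\pi[m(P)\mid\nu]\big\|^2:\ \pi\in\Pi,\ \E_\pi C\le\Delta\Big\}.
\end{equation}
No kernel appears in this definition.

We also need the cost of making two deployments look the same. With $s=s(P,\cdot)$ and $s'=s(P',\cdot)$, it is
\begin{equation}\label{eq:d}
\begin{aligned}
\cd(P,P')&=\min_{\nu\le P\wedge P'}\big[C(P,\nu)+C(P',\nu)\big]\\
&=\int s_+\,dP+\int s'_+\,dP'-\int(s+s')_+\,d(P\wedge P').
\end{aligned}
\end{equation}
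The minimum is attained at $\nu=\one\{s+s'>0\}(P\wedge P')$.

\subsection{Mathematical Analysis}

For $r\in\sH$ and $\lambda\ge0$, put
\[
a(r,\lambda)=\E\max_{\nu\le P}\big[\n{r(\Phi\nu)-m(P)}^2-\lambda C(P,\nu)\big].
\]

\begin{theorem}\label{th:dual}
The supremum in \eqref{eq:V} is attained, and
\begin{equation}\label{eq:dual}
\sV(\Delta)=\sE_0+\inf_{r\in\sH,\ \lambda\ge0}\{a(r,\lambda)+\lambda\Delta\}.
\end{equation}
The function $\sV$ is nondecreasing, concave and continuous on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:V0}
\sV(0)=\sE_0+\inf_{r\in\sH}\ \E\max_{z\in Z(P)}\n{r(z)-m(P)}^2 .
\end{equation}
\end{theorem}

\begin{proof}
The set $\Pi$ is convex and weakly compact. It contains a law of cost zero, given by $\nu=\one\{s>0\}P$. Let
\[
F(\pi;r,\lambda)=\E_\pi\n{r(\Phi\nu)-m(P)}^2+\lambda(\Delta-\E_\pi C).
\]
This is affine in $\pi$, and convex and continuous in $(r,\lambda)$.

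To prove continuity in $\pi$, replace $m$ and $s$ by continuous functions $\tilde m$ and $\tilde s$ bounded by one. The integrand becomes continuous on $\sD$. Because $\nu\le P$ and the first marginal is fixed, $F$ changes by at most
\[
2(1+\n r_\infty)\,\E\n{m(P)-\tilde m(P)}+2\lambda\,\E|s(P,X)-\tilde s(P,X)|
\]
for every $\pi\in\Pi$. This can be made arbitrarily small, so $F(\cdot\,;r,\lambda)$ is a uniform limit of continuous functions. The same argument with $P$ fixed shows that $C(P,\cdot)$ is continuous on $\{\nu\le P\}$.

By the selection theorem, $a(r,\lambda)$ is well defined and $\max_\pi F=a(r,\lambda)+\lambda\Delta$. On the other hand, $\inf_{r,\lambda}F=-\infty$ if $\E_\pi C>\Delta$. Otherwise this infimum is the expectation in \eqref{eq:V}, because $\Phi$ is a homeomorphism and $\sH$ is dense in $L^2$ of every law on $\sZ$. Sion's theorem gives attainment and \eqref{eq:dual}.

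As an infimum of nondecreasing affine functions, $\sV$ is nondecreasing, concave and upper semicontinuous. It is therefore continuous, also at zero. Finally, compactness shows that the maximum in $a(r,\lambda)$ decreases to the maximum over $\{C=0\}$ as $\lambda\to\infty$. Bounded convergence gives \eqref{eq:V0}.
\end{proof}

Pairs of deployments determine $\sV-\sE_0$ within a factor of two. Let
\[
\sW(\Delta)=\sup\big\{\E\n{m(P)-m(P')}^2:\ P\sim\rho,\ P'\sim\rho,\ \E\,\cd(P,P')\le2\Delta\big\},
\]
where the supremum is over couplings.

\begin{theorem}\label{th:pair}
For every $\Delta\ge0$,
\[
\tfrac14\sW(\Delta)\le\sV(\Delta)-\sE_0\le\tfrac12\sW(\Delta).
\]
Furthermore, $\sV(0)=\sE_0$ if and only if the following separation condition holds.
\begin{enumerate}[label=\textbf{\upshape(S)},leftmargin=*]
\item There is a Borel set $G$ with $\rho(G)=1$ such that $\cd(P,P')>0$ whenever $P,P'\in G$ and $m(P)\ne m(P')$.
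\end{enumerate}
\end{theorem}

\begin{proof}
Take an optimal $\pi$ in \eqref{eq:V}, and let $P,P'$ be conditionally independent copies given $\nu$. Then $\nu\le P\wedge P'$, so $\E\,\cd(P,P')\le2\Delta$. Also $\E\n{m(P)-m(P')}^2=2(\sV(\Delta)-\sE_0)$. This proves the upper bound.

Conversely, take a coupling admissible for $\sW(\Delta)$, and let $\nu$ be the minimizer in \eqref{eq:d}. The average $\pi$ of the laws of $(P,\nu)$ and $(P',\nu)$ lies in $\Pi$ and has cost at most $\Delta$. The lower bound follows because every function $f$ satisfies
\[
\tfrac12\n{f(\nu)-m(P)}^2+\tfrac12\n{f(\nu)-m(P')}^2\ge\tfrac14\n{m(P)-m(P')}^2 .
\]

Condition (S) gives $\sW(0)=0$, and hence $\sV(0)=\sE_0$. Suppose conversely that $\sV(0)=\sE_0$. By \eqref{eq:V0} there are $r_k\in\sH$ such that $\max_{z\in Z(P)}\n{r_k(z)-m(P)}\to0$ for all $P$ in a set $G$ of full measure. If $P,P'\in G$ and $\cd(P,P')=0$, there is a point $z\in Z(P)\cap Z(P')$. Then $r_k(z)$ converges to both $m(P)$ and $m(P')$, so they are equal.
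\end{proof}

\section{Learning Theory}\label{sec:learn}

\paragraph{Preliminaries}
Two estimates connect $\sV$ to the trained cascade. The first holds for all labelings of a bag at once, so it needs no regularity of the classifier. The second holds for every law of the regressor's input. Both are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:zon}
Let $\psi$ be a Borel map from $\sX$ to a separable Hilbert space with $\n\psi\le b$, and let $X_1,\dots,X_n$ be i.i.d.\ with law $P$. There is a random variable $\omega\ge0$ with $\E\omega^2\le5b^2/n$ such that, simultaneously for all $\tau\in[0,1]^n$,
\[
\min_{\nu\le P}\Big\|\frac1n\sum_j\tau_j\psi(X_j)-\int\psi\,d\nu\Big\|\le\omega .
\]
\end{lemma}

\begin{lemma}\label{lem:loo}
Let $\sE_\xi(r)=\sE(r\circ\hat h_L)+\xi\n r_\sH^2$ and $q=1/(N\xi)$. For every rule $L$,
\[
\E\,\sE_\xi(\hat r)\le c_{N,\xi}\min_{r\in\sH}\sE_\xi(r),\qquad c_{N,\xi}=(1+q)(1+q+1/N).
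\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $(N,n,\xi)=(N_k,n_k,\xi_k)$ satisfy $n_k\to\infty$, $\xi_k\to0$ and $N_k\xi_k\to\infty$. The following hold for every law of deployments.
\begin{enumerate}[label=\upshape(\alph*)]
\item With the supremum taken over all rules, and with $n_k=\infty$ allowed,
\[
\sup_L\ \E\Big[\sE(\hat r\circ\hat h_L)-\sV(\Delta(L))\Big]_+\longrightarrow0 .
\]
\item Let $n_k<\infty$ and $\Delta\in[0,1]$. There are implementable rules $L_k$ with $\limsup_k\Delta(L_k)\le\Delta$ and
\[
\liminf_k\ \inf_{r\ \mathrm{Borel}}\sE(r\circ\hat h_{L_k})\ \ge\ \sV(\Delta).
\]
For these rules, $\E\,\sE(\hat r\circ\hat h_{L_k})\to\sV(\Delta)$.
\item In the setting of (b), suppose that $P$ is almost surely atomless. Then there are deterministic rules $L_k$ of the form $\hat Y_j=g_k(\hat P,X_j)$ with $\limsup_k\Delta(L_k)\le\Delta$ and $\E\,\sE(\hat r\circ\hat h_{L_k})\to\sV(\Delta)$.
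\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The hypothesis of (c) holds whenever the time stamps have a density, as is assumed in \cite{sc}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, let the rules $L_k$ be trained independently of the regression sample, with $\Delta(L_k)\to0$ in probability.
\begin{enumerate}[label=\upshape(\roman*)]
\item We have $\E[\sE(\hat r\circ\hat h_{L_k})-\sV(0)]_+\to0$. If ties have probability zero, then $\sV(0)=\inf_{r\in\sH}\sE(r\circ h^*)$.
\item If (S) holds, then $\sE(\hat r\circ\hat h_{L_k})\to\sE_0$ in mean.
\end{enumerate}
If (S) fails, there are implementable rules with excess error tending to zero for which the limiting error of every second stage is at least $\sV(0)>\sE_0$.
\end{corollary}

\begin{proof}
Condition on $L_k$ and apply Theorem~\ref{th:main}(a). Since $\sV$ is bounded and continuous, the first claim follows. The formula for $\sV(0)$ is \eqref{eq:V0}. The remaining claims follow from \eqref{eq:orth}, Theorem~\ref{th:pair} and Theorem~\ref{th:main}(b).
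\end{proof}

\paragraph{Rates}
Fix $\beta,c\in(0,1]$, $\kappa>0$, $\bL>0$ and $M,R\ge1$. The following assumptions are used only for quantitative statements.
\begin{enumerate}[label=\textbf{L \Roman*},leftmargin=*]
\item $\n{\ck_z-\ck_{z'}}\le\bL\n{z-z'}^\beta$ for all $z,z'\in\sZ$.
\item $\Pr(0<|s(P,X)|\le u)\le Mu^\kappa$ for all $u>0$.
\item $\sE_0=0$ and, for all $\xi>0$,
\[
A(\xi):=\inf_{r\in\sH}\Big\{\E\max_{z\in Z(P)}\n{r(z)-m(P)}^2+\xi\n r_\sH^2\Big\}\le R\xi^c .
\]
\end{enumerate}
Assumption L~I is the H\"older condition of \cite{sc}. Assumption L~II is the margin condition of \cite{at}, and it places no restriction on ties. Assumption L~III holds with $c=1$ if some $r$ with $\n r_\sH^2\le R$ recovers the orbit from every point of $Z(P)$.

\begin{theorem}\label{th:rates}
Assume L~I, and let $\mathfrak P$ be the class of laws of deployments satisfying L~II and L~III. Let $\Delta\in[0,1]$ and
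\[
\theta=\frac{\kappa}{1+\kappa}\cdot\frac{2\beta c}{\max\{1,\ 1+(2\beta-1)c\}} .
\]
The implied constants below depend only on $\beta,c,\kappa,\bL,M,R$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Take $\xi=1/N$. For every law in $\mathfrak P$, all $N,n$, and every rule with $\Delta(L)\le\Delta$,
\[
\E\,\sE(\hat r\circ\hat h_L)\lesssim\Big(\frac1N+\frac1{n^\beta}+\Delta^{\min\{1,2\beta\}\kappa/(1+\kappa)}\Big)^c .
\]
\item For every law in $\mathfrak P$, $\sV(\Delta)\lesssim\Delta^\theta$.
\item Let $\sJ=\mathbb R$, $\ck(z,z')=\exp(-\n{z-z'}^{2\beta})$ and $\bar k(x,x)=1$, and let $\sX$ have at least two points. Then $\sup_{\mathfrak P}\sV(\Delta)\ge\Delta^\theta/8$. If $c=1$, every estimator based on $(z_i,\Gamma_i)_{i\le N}$ and the test embedding has expected error $\gtrsim N^{-1}+n^{-\beta}+\Delta^\theta$ for some law in $\mathfrak P$ and some implementable rule with $\Delta(L)\le\Delta$.
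\end{enumerate}
\end{theorem}

Appendix~\ref{app:rates} contains the proof. For $c=1$, the bound in (a) is thus minimax optimal in $N$, $n$ and $\Delta$ jointly, with a ridge parameter that depends on $N$ alone.

\begin{remark}[Relation to the theorem of \cite{sc}]
There, $n_S=2$, the hypothesis on $\eta$ excludes ties, and convergence of the calibrated surrogate risk implies $\Delta(L_k)\to0$ \cite{bjm}. Corollary~\ref{cor}(i) therefore bounds the error by the limit identified in \cite{sc}.

The reverse inequality holds under slow regularization, which the proof in \cite{sc} imposes. Indeed $\n{\hat r}_\sH^2\le1/\xi$, so under L~I any two test embeddings $h,h'$ satisfy
\[
\big|\sE(\hat r\circ h)^{1/2}-\sE(\hat r\circ h')^{1/2}\big|\le\bL\big(\E\n{h-h'}^{2\beta}/\xi\big)^{1/2}.
\]
Take $h=\hat h_{L_k}$ and $h'=h^*$. If the right side tends to zero, the error converges to $\sV(0)$. For rules $g(P,x)$, the same inequality lets us replace the test bag by its population when $\xi n^\beta\to\infty$.

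Without slow regularization, the cascade can do better than $\sV(0)$. Let $(P,\Gamma)$ be $(\mathrm{Unif}[0,1],1)$ or $(\mathrm{Unif}[2,3],0)$ with equal probability, and let $n_S=2$, $\eta_y\equiv1/3$ and $n=\infty$. Then $h^*=0$ and $\sV(0)=1/4$. Assigning only $[0,1/k]$ to $y$ has excess error $1/(6k)$ and separates the two deployments. By Lemma~\ref{lem:loo}, the error tends to zero if $\xi_k\to0$ fast enough and $N_k\xi_k\to\infty$. This is why Theorem~\ref{th:main}(a) is one-sided.
\end{remark}

\section{Results and Discussion}\label{sec:res}

\subsection{Doppler Only Orbit Determination with Overlapping Tracks}

Two spacecraft transmit equally often, at a time $t$ uniform on $[0,1]$. The measured frequency of spacecraft $i$ is uniform on $[u_i(t),u_i(t)+w]$, where $u_i(t)=u(\gamma_i,t)$ is continuous in the orbit $\gamma_i$ and in $t$. All frequencies lie in a band of length $B$. We estimate $\Gamma=\gamma_1$.

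Where the two intervals overlap, $P$ has density $1/w$ and $\eta_1=1/2$. The probability of a tie is therefore at least
\[
\E\int_0^1\big(1-|u_1(t)-u_2(t)|/w\big)_+\,dt .
\]
This is close to one when the tracks are close, and the theorem of \cite{sc} does not apply whenever it is positive.

\begin{corollary}
Suppose there are a Borel set $T_0\subseteq[0,1]$ and constants $\zeta\in(0,w]$ and $\mu>0$ with the following properties. In every deployment, $u_2-u_1\ge\zeta$ on $T_0$. Any two possible orbits $\gamma,\gamma'$ of the first spacecraft satisfy
\[
\int_{T_0}|u(\gamma,t)-u(\gamma',t)|\,dt\ge\mu\n{\gamma-\gamma'} .
\]
Then $\sV(\Delta)\le 4wB\Delta/(\zeta\mu)$. In particular, in the setting of Corollary~\ref{cor} the orbit error tends to zero.
\end{corollary}

\begin{proof}
For almost every $t\in T_0$, the value $u_1(t)$ is the lower end of the support of the frequency. Hence $P$ determines $\gamma_1$, so $\sE_0=0$ and $m(P)=\gamma_1$. On the strip $\{(t,f):t\in T_0,\ u_1(t)\le f<u_1(t)+\zeta\}$, the score is $1$ and $P$ has density $1/(2w)$.

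Take a second deployment, marked by primes. The part of this strip with $f<u_1'(t)$ has no $P'$-mass. Its whole $P$-mass therefore contributes to $C(P,\nu)$ for every $\nu\le P\wedge P'$. Adding the symmetric contribution gives
\[
\cd(P,P')\ge\frac1{2w}\int_{T_0}\min\{\zeta,|u_1-u_1'|\}\,dt
\ge\frac{\zeta\mu}{2wB}\n{\gamma_1-\gamma_1'}
\ge\frac{\zeta\mu}{4wB}\n{\gamma_1-\gamma_1'}^2 .
\]
Thus $\sW(\Delta)\le8wB\Delta/(\zeta\mu)$, and Theorem~\ref{th:pair} applies.
\end{proof}

The tracks may cross freely outside $T_0$, and the gap $\zeta$ may be much smaller than the noise width $w$.

\subsection{Discussion}

Ties harm the cascade only when they allow deployments with different orbits to produce the same input to the regressor. Their total probability does not decide this, whereas $\cd$ does.

The exact limit also improves on perturbation estimates when there are no ties. For the Gaussian kernel, $\beta=1$. The perturbation argument behind Theorem~\ref{th:rates}(a), which is additive in the same way as \cite{bhw}, then gives the order $\Delta^{c\kappa/(1+\kappa)}$. By Theorems~\ref{th:main} and~\ref{th:rates}, the true worst-case exponent in the limit is larger by the factor $2/(1+c)$.

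\section{Conclusions and Future Work}\label{sec:conc}

The function $\sV$ is the exact worst-case limiting error of the cascade at each level of classification error, and condition (S) characterizes consistency. Two questions remain open. For $c<1$ we have not determined the finite-sample minimax rate; in particular, for $\beta>1/2$ we reach $\Delta^\theta$ only in the limit. We have also not treated classifiers trained on the same deployments as the regressor.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs for Lemmas~\ref{lem:zon} and~\ref{lem:loo}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:zon}]
The set $\{\int\psi\,d\nu:\nu\le P\}$ is a bounded linear image of the weakly compact convex set $\{0\le\tau\le1\}\subset L^2(P)$. It is therefore closed and convex. Its support function is $v\mapsto\int\langle v,\psi\rangle_+dP$. By the dual formula for the distance to a convex set, the claimed inequality holds with
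\[
\omega=\sup_{\n v\le1}\Big[\frac1n\sum_j\langle v,\psi(X_j)\rangle_+-\int\langle v,\psi\rangle_+\,dP\Big].
\]
With independent random signs $\sigma_j$, symmetrization and contraction give
\[
\E\omega\le2\,\E\Big\|\frac1n\sum_j\sigma_j\psi(X_j)\Big\|\le\frac{2b}{\sqrt n}.
\]
Changing one $X_j$ changes $\omega$ by at most $b/n$. The Efron--Stein inequality gives $\operatorname{Var}\omega\le b^2/(2n)$, so $\E\omega^2\le5b^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Add an independent pair $(z_0,\Gamma_0)$, and let $\tilde r$ minimize
\[
F(r)=\sum_{i=0}^N\n{r(z_i)-\Gamma_i}^2+N\xi\n r_\sH^2 .
\]
Put $e=\Gamma_0-\tilde r(z_0)$ and $S=\sum_{i=1}^N\ck_{z_i}\ck_{z_i}^*$. Subtracting the normal equations for $\tilde r$ and $\hat r$ gives $(S+N\xi)(\tilde r-\hat r)=\ck_{z_0}e$. Hence $\n{\tilde r-\hat r}_\sH\le q\n e$, and $\n{\hat r(z_0)-\Gamma_0}\le(1+q)\n e$.

The inequality $(u+v)^2\le(1+q)u^2+(1+1/q)v^2$ and the identity $\xi q=1/N$ give
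\[
\xi\n{\hat r}_\sH^2\le(1+q)\big(\xi\n{\tilde r}_\sH^2+\n e^2/N\big).
\]
Combining the two estimates and using exchangeability of the $N+1$ pairs, we obtain
\[
\E\,\sE_\xi(\hat r)\le c_{N,\xi}\,\E\Big[\n e^2+\frac{N\xi}{N+1}\n{\tilde r}_\sH^2\Big]=c_{N,\xi}\frac{\E F(\tilde r)}{N+1}.
\]
Finally, $\E F(\tilde r)\le\E F(r)\le(N+1)\sE_\xi(r)$ for every fixed $r$.
\end{proof}

\subsection{Proof for Theorem~\ref{th:main}}\label{app:main}

\paragraph{Part (a)}
Fix $r\in\sH$ and $\lambda\ge0$. For a rule $L$, write $s_j=s(P,X_j)$ and
\[
\hat C=\frac1n\sum_j\big[(s_j)_+-\tau_js_j\big].
\]
By \eqref{eq:regret}, $\E\hat C\le\Delta(L)$. Given $P$, apply Lemma~\ref{lem:zon} to $\psi=(\phi,s(P,\cdot))$, and put $\omega'=|n^{-1}\sum_j(s_j)_+-\int s_+dP|$. Neither $\omega$ nor $\omega'$ depends on $L$. They satisfy $\E\omega^2\le10/n$ and $\E\omega'\le n^{-1/2}$, and for $n=\infty$ we take both to be zero. For every outcome there is a measure $\nu\le P$ with
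\[
\n{\hat h_L-\Phi\nu}\le\omega,\qquad|\hat C-C(P,\nu)|\le\omega+\omega' .
\]

Let $o_r(u)$ be the supremum of $\big|\n{r(z)-\gamma}^2-\n{r(z')-\gamma}^2\big|$ over $\n{z-z'}\le u$ and $\n\gamma\le1$. Since $r$ is continuous on the compact set $\sZ$, the function $o_r$ is bounded and tends to zero as $u\to0$. For every outcome,
\[
\n{r(\hat h_L)-m(P)}^2\le\max_{\nu\le P}\big[\n{r(\Phi\nu)-m(P)}^2-\lambda C(P,\nu)\big]+\lambda(\hat C+\omega+\omega')+o_r(\omega).
\]
Taking expectations and using \eqref{eq:orth} gives
\begin{equation}\label{eq:fixed}
\sE_{\xi_k}(r)\le\sE_0+a(r,\lambda)+\lambda\Delta(L)+\delta_k(r,\lambda),
\end{equation}
where $\delta_k(r,\lambda)\to0$ and does not depend on $L$.

Let $\epsilon>0$. By Theorem~\ref{th:dual}, the sets
\[
\{\Delta\in[0,1]:\ \sE_0+a(r,\lambda)+\lambda\Delta<\sV(\Delta)+\epsilon\}
\]
form an open cover of $[0,1]$. Apply \eqref{eq:fixed} to the pairs $(r,\lambda)$ of a finite subcover. For all large $k$ and all $L$, this gives $\min\sE_{\xi_k}\le\sV(\Delta(L))+2\epsilon$.

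Now $\sE(\hat r\circ\hat h_L)\le\sE_{\xi_k}(\hat r)$, the difference $\sE_{\xi_k}(\hat r)-\min\sE_{\xi_k}$ is nonnegative, and $\min\sE_{\xi_k}\le\sE_{\xi_k}(0)\le1$. Lemma~\ref{lem:loo} therefore yields
\[
\E\big[\sE(\hat r\circ\hat h_L)-\sV(\Delta(L))\big]_+\le2\epsilon+c_{N_k,\xi_k}-1 .
\]
Since $c_{N_k,\xi_k}\to1$, part (a) follows.

\paragraph{Part (b)}
Let $\pi$ attain \eqref{eq:V}. Given a bag and a probability measure $Q$, consider the following procedure. Draw $\nu$ from $\pi(\cdot\mid P=Q)$. Independently for each $j$, give $X_j$ the label $y$ with probability $(d\nu/dQ)(X_j)$. Otherwise give it the first label $i\ne y$ that maximizes $\eta_i(Q,X_j)$.

First run the procedure with $Q=P$, and call the resulting embedding $h^\circ$. Equality holds in the first inequality of \eqref{eq:regret}, so the excess error is $\E_\pi C\le\Delta$. Given $(P,\nu)$, the vectors $\tau_j\phi(X_j)$ are i.i.d. Their law is the image of $\nu$ under $\phi$, plus an atom of mass $1-\nu(\sX)$ at zero. This law depends only on $\nu$, so $h^\circ$ and $P$ are independent given $\nu$. For every Borel $r$ it follows that
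\begin{equation}\label{eq:oracle}
\E\n{r(h^\circ)-m(P)}^2\ge\E_\pi\n{m(P)-\E_\pi[m(P)\mid\nu]}^2=\sV(\Delta)-\sE_0 .
\end{equation}

The implementable rule $L_k$ draws $P'$ from the conditional law of $P$ given the bag and runs the procedure with $Q=P'$. We choose a version of this conditional law that is symmetric in the points of the bag. The pairs $(P',\text{bag})$ and $(P,\text{bag})$ have the same law. Hence $(P',\text{bag},\text{labels})$ under $L_k$ has the law of $(P,\text{bag},\text{labels})$ in the preceding paragraph.

For any bounded Borel function $f$ with values in a separable Hilbert space,
\begin{equation}\label{eq:doob}
\E\n{f(P,X_1)-f(P',X_1)}^2=2\,\E\big\|f(P,X_1)-\E[f(P,X_1)\mid X_1,\dots,X_n]\big\|^2\to0 .
\end{equation}
The limit follows from martingale convergence, because $P$ is almost surely the weak limit of the empirical measures.

Replacing $P$ by $P'$ changes the bracket in \eqref{eq:Delta} by at most $2\n{\eta(P,X_j)-\eta(P',X_j)}$, where $\eta=(\eta_i)_{i\in\sY}$. By symmetry in $j$ and \eqref{eq:doob},
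\[
\Delta(L_k)\le\Delta+2\,\E\n{\eta(P,X_1)-\eta(P',X_1)}=\Delta+o(1).
\]
By \eqref{eq:oracle}, the equality of laws and the triangle inequality, every Borel $r$ satisfies
\[
\big(\E\n{r(\hat h_{L_k})-m(P)}^2\big)^{1/2}\ge(\sV(\Delta)-\sE_0)^{1/2}-\big(\E\n{m(P)-m(P')}^2\big)^{1/2}.
\]
The last term does not depend on $r$ and tends to zero by \eqref{eq:doob}. This proves the lower bound. The matching upper bound for $\hat r$ follows from (a), since $\sV$ is continuous and nondecreasing.

\paragraph{Part (c)}
Fix $k$. Sort the bag by means of a Borel injection $\sX\to[0,1]$ before applying $L_k$. By symmetry, this changes neither $\Delta(L_k)$ nor the law of $(\hat h_{L_k},\Gamma)$. The sorted bag has an atomless law, so its range splits into $J$ Borel cells of probability $1/J$.

Draw independent seeds $U=(U_1,\dots,U_J)$ once, and let $L^U$ apply $L_k$ with seed $U_i$ to every bag in cell $i$. For fixed $U$ this rule is deterministic. It has the form $g(\hat P,x)$, because the points of a bag are almost surely distinct.

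The excess error $\Delta(L^U)$ is an average of $J$ independent variables in $[0,1]$, and its mean is $\Delta(L_k)$. It therefore tends to $\Delta(L_k)$ in probability as $J\to\infty$.

Let $H(U)$ be the expected error of the cascade with rule $L^U$. Since $\n{\hat r}_\sH^2\le1/\xi$, the loss is at most $b=(1+\xi^{-1/2})^2$. On the event that the $N$ training bags and the test bag lie in different cells, their seeds are independent, exactly as under $L_k$. Thus
\[
\E H(U)\ge\E\,\sE(\hat r\circ\hat h_{L_k})-b(N+1)^2/J .
\]
As $H\le b$, for large $J$ some value of $U$ satisfies both $\Delta(L^U)\le\Delta(L_k)+1/k$ and $H(U)\ge\E\,\sE(\hat r\circ\hat h_{L_k})-1/k$. Parts (a) and (b) complete the proof. \qed

\subsection{Proof for Theorem~\ref{th:rates}}\label{app:rates}

Put $\epsilon=\Delta^{\kappa/(1+\kappa)}$. For $\tau\in[0,1]$, let $\tau^*$ equal $1$, $0$ or $\tau$ according as $s>0$, $s<0$ or $s=0$. Then $s_+-\tau s=|s|\,|\tau-\tau^*|$, so for every $u>0$,
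\begin{equation}\label{eq:margin}
|\tau-\tau^*|\le\one\{0<|s|\le u\}+(s_+-\tau s)/u .
\end{equation}
By L~II, an average cost of at most $\Delta$ therefore forces the average of $|\tau-\tau^*|$ to be at most $\inf_u(Mu^\kappa+\Delta/u)\le(M+1)\epsilon$.

\paragraph{Part (a)}
Let $\hat D=n^{-1}\sum_j|\tau_j-\tau_j^*|$ and $\bar h=n^{-1}\sum_j\tau_j^*\phi(X_j)$. Then $\n{\hat h_L-\bar h}\le\hat D\le1$ and $\E\hat D\le(M+1)\epsilon$. Observe that
\[
Z(P)=\int\phi\,\one\{s>0\}\,dP+\Big\{\int\phi\,\one\{s=0\}\,d\nu:\ \nu\le P\Big\}.
\]
The terms of $\bar h$ with $s>0$ estimate the first integral with mean squared error at most $1/n$. To the terms with $s=0$ we apply Lemma~\ref{lem:zon} with $\psi=\phi\,\one\{s=0\}$. This gives $\E\operatorname{dist}(\bar h,Z(P))^2\le(1+\sqrt5)^2/n\le11/n$. By Jensen's inequality and $\hat D\le1$,
\[
\delta:=\bL^2\,\E\operatorname{dist}(\hat h_L,Z(P))^{2\beta}\le2\bL^2\Big[(11/n)^\beta+\big((M+1)\epsilon\big)^{\min\{1,2\beta\}}\Big].
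\]
Comparing $\hat h_L$ with its nearest point in $Z(P)$ and using L~I, we get
\[
\sE_\xi(r)\le2\,\E\max_{z\in Z(P)}\n{r(z)-m(P)}^2+(2\delta+\xi)\n r_\sH^2 .
\]
Hence $\min\sE_\xi\le2A(\xi+\delta)$. For $\xi=1/N$ we have $c_{N,\xi}\le6$, and Lemma~\ref{lem:loo} bounds the expected error by $12R(1/N+\delta)^c$.

\paragraph{Part (b)}
By continuity we may assume $\Delta>0$. Let $\pi$ attain \eqref{eq:V}. Put $\tau=d\nu/dP$, $D=\int|\tau-\tau^*|\,dP$ and $z^*=\Phi(\tau^*P)$. Then $z^*\in Z(P)$ and $\n{\Phi\nu-z^*}\le D$, and \eqref{eq:margin} gives $\E_\pi D\le(M+1)\epsilon$.

For $\xi>0$, choose $r$ whose objective in L~III is at most $2R\xi^c$, so that $\n r_\sH^2\le2R\xi^{c-1}$. Let $\bar r$ be the pointwise projection of $r$ onto the unit ball of $\sJ$. Although $\bar r$ need not lie in $\sH$, the conditional expectation in \eqref{eq:V} does at least as well as any function of $\nu$. Thus
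\[
\sV(\Delta)\le\E_\pi\n{\bar r(\Phi\nu)-m(P)}^2\le4R\xi^c+2\,\E_\pi\min\{4,\ 2R\bL^2\xi^{c-1}D^{2\beta}\}.
\]
If $2\beta\le1$, Jensen's inequality bounds this by a constant times $\xi^c+\xi^{c-1}\epsilon^{2\beta}$, and we take $\xi=\epsilon^{2\beta}$. If $2\beta>1$, the inequality $\min\{4,v\}\le4v^{1/(2\beta)}$ bounds it by a constant times $\xi^c+\xi^{(c-1)/(2\beta)}\epsilon$. We then take $\xi=\epsilon^{2\beta/\chi}$, where $\chi=1+(2\beta-1)c$. In each case both terms equal $\Delta^\theta$.

\paragraph{Part (c)}
Take distinct points $x_0,x_1$, and let $P_u=(1-u)\delta_{x_0}+u\delta_{x_1}$. Use the label $y$ and one other label, with $\eta_y(x_0)=0$ and $\eta_y(x_1)=(1+\sigma)/2$ for some $\sigma\in(0,1]$. The scores are $-1$ and $\sigma$, so $Z(P_u)=\{u\phi(x_1)\}$. Let $(P,\Gamma)$ be $(P_u,0)$ with probability $1-p$ and $(P_{u+d},\gamma)$ with probability $p$.

The interpolant of minimal norm with values $0$ and $\gamma$ at the two embeddings has squared norm $\gamma^2/(1-e^{-2d^{2\beta}})\le2\gamma^2d^{-2\beta}$. Using this function or the zero function gives
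\[
A(\xi)\le\min\{p\gamma^2,\ 2\xi\gamma^2d^{-2\beta}\}\le2\gamma^2p^{1-c}d^{-2\beta c}\xi^c .
\]
So L~III holds if $2\gamma^2p^{1-c}\le d^{2\beta c}$. Assumption L~II holds if $\sigma=1$, or if $u=0$ and $pd\le\sigma^\kappa$. All the choices below meet these conditions.

\emph{The term in $\Delta$.} Let $\Delta>0$, $u=0$ and $\sigma=\Delta^{1/(1+\kappa)}$. Choose
\[
(p,d,\gamma^2)=
\begin{cases}
\big(\tfrac12,\ \epsilon,\ \tfrac12\epsilon^{2\beta c}\big)&\text{if }2\beta\le1,\\[2pt]
\big(\tfrac12\epsilon^{2\beta c/\chi},\ \epsilon^{(1-c)/\chi},\ \tfrac12\big)&\text{if }2\beta>1 .
\end{cases}
\]
In both cases $pd=\epsilon/2$. The rule that always outputs the other label has excess error $pd\sigma\le\Delta$ and embedding zero. Hence $\sV(\Delta)$, and the error of every estimator under this rule, are at least $\operatorname{Var}\Gamma=p(1-p)\gamma^2\ge\Delta^\theta/8$.

For the other two terms let $c=1$ and $\sigma=1$. Use the rule that assigns exactly the point $x_1$ to $y$, which has excess error zero.

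\emph{The term in $n$.} For $n<\infty$, take $u=p=1/2$, $d=1/(4\sqrt n)$ and $\gamma^2=d^{2\beta}/2$. The Kullback--Leibler divergence of $P_{u+d}^{\otimes n}$ from $P_u^{\otimes n}$ is at most $4nd^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Since $v^2+(v-\gamma)^2\ge\gamma^2/2$ for all $v$, every estimator has error at least $\gamma^2/8\gtrsim n^{-\beta}$.

\emph{The term in $N$.} Take $u=0$, $d=1$ and $p=1/(2N)$, and consider the two laws with $\gamma=\pm1/\sqrt2$. With probability at least $1/2$, no training deployment has $P=P_1$. On this event the data have the same law under both signs. The error averaged over the two signs is therefore at least $p\gamma^2/2=1/(8N)$.

The largest of the three lower bounds is at least a third of their sum, which proves (c). \qed

\end{document}
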